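# One Likelihood Ratio: A Short Convergence Proof for Expectation Maximization with Learned Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiffEM (Hosseintabar et al., 2025) learns a distribution from corrupted samples by running Expectation-Maximization (EM) with a learned, inexact posterior. Its main guarantee is a $1/K$ convergence rate up to the posterior error, which becomes geometric under identifiability. We prove this guarantee by applying $\log t\le t-1$ once, to a single likelihood ratio. The same ratio also gives the monotonicity property. The argument needs no auxiliary exact iterate and no perturbation estimate, and it avoids two steps of the original proof that fail in general. We recover the original bounds under the original hypotheses, with sharp constants in the geometric one.

## 1 Introduction

A natural way to learn from corrupted data is to reconstruct each observation using the current prior, and then to take the law of the reconstructions as the next prior. With exact posterior sampling this is nonparametric EM, whose convergence is classical. In high dimensions the posterior must itself be learned, so every iteration introduces an error.

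Hosseintabar et al. (2025) learn the posterior with a conditional diffusion model and give convergence bounds that include this error. Their proof first analyzes an exact EM step and then compares the actual step with it. The comparison is the delicate part, and the inequality used for it is false in general (Section 4).

In this work, we show that the comparison is unnecessary. Whatever the sampler, the next prior is a marginal of the joint law of an observation and its reconstruction. This fact and Bayes' rule prove the inexact theorem directly, with no more work than the exact case takes. The main result is Proposition 2, and its proof is the two displays (4) and (5).

### 1.1 Preliminaries

**Problem setup.** A clean sample $X\sim P_X^\star$ passes through a channel $\mathbf Q$ and produces $Y\sim\mathbf Q(\cdot|X)$. Let $P^\star$ be the law of $(X,Y)$, and let $P_Y^\star$ be the law of $Y$. For any prior $P$, write $\mathbf Q_\#P$ for the law of the channel output.

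Let $q^{(0)},q^{(1)},\dots$ be arbitrary conditional distributions of $X$ given $Y$. In DiffEM these are the trained diffusion models, and our bounds hold for every outcome of training. Define

$$
\pi^{(k)}(x)=\mathbb E_{Y\sim P_Y^\star}\,q^{(k)}(x|Y),\qquad P^{(k)}(x,y)=\pi^{(k)}(x)\,\mathbf Q(y|x).
$$

The law $P^{(k)}$ has $Y$-marginal $P_Y^{(k)}$ and posterior $P^{(k)}(x|y)$. We track the latent and observed divergences

$$
a_k=D_{\mathrm{KL}}\big(P_X^\star\,\|\,\pi^{(k)}\big),\qquad b_k=D_{\mathrm{KL}}\big(P_Y^\star\,\|\,P_Y^{(k)}\big).
$$

**Posterior errors.** The sampler $q^{(k+1)}$ is meant to approximate the posterior of $P^{(k)}$. We use the two error measures of Hosseintabar et al.:

$$
\varepsilon_k=\mathbb E_{Y\sim P_Y^\star}D_{\mathrm{KL}}\big(q^{(k+1)}(\cdot|Y)\,\|\,P^{(k)}(\cdot|Y)\big),\qquad
\tilde\varepsilon_k=\mathbb E_{(X,Y)\sim P^\star}\log\frac{P^{(k)}(X|Y)}{q^{(k+1)}(X|Y)}.
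$$

The second may be negative. As in the original statements, these expectations are taken to exist, and a bound with a term $+\infty$ on its right side is vacuous. We write laws as densities, which loses no generality (Appendix B).

### 1.2 Related work

**EM with exact posteriors.** Without posterior error, the iteration is that of Richardson (1972) and Lucy (1974), and the descent inequality $a_{k+1}+b_k\le a_k$ is well known. It follows from the alternating minimization theory of Csiszár and Tusnády (1984), or directly from Jensen's inequality (see Chae et al., 2017, Section 3). Aubin-Frankowski et al. (2022) obtain a $1/K$ rate through mirror descent, and Kholkin et al. (2026) treat the exact iteration for masking channels. Shen et al. (2026) deduce geometric convergence from the error-free descent inequality. Appendix A.3 is the same deduction with an error term.

**EM with approximate posteriors.** Monotonicity with an approximate E-step is the free-energy argument of Neal and Hinton (1998), and Appendix A.1 is a version of it. Modi et al. (2025) prove a KL contraction for a related scheme based on stochastic interpolants. They assume Lipschitz stability of the drift and measure the error differently. For the bounds in terms of $\tilde\varepsilon_k$, the only earlier proof we know is that of Hosseintabar et al.

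**Origin of the argument.** Working with joint laws is the idea of Csiszár and Tusnády. Our inequality $\mathbb E\log W\le0$ is an instance of data processing and corresponds to their four-point property. Our contribution is to apply it to the learned sampler itself, where Bayes' rule produces exactly the error $\tilde\varepsilon_k$. None of the cited results is used in our proofs.

## 2 Analyzing One EM Step

Both convergence rates follow from the one-step inequality

$$
a_{k+1}+b_k\le a_k+\tilde\varepsilon_k. \tag{1}
$$

### 2.1 Prior approach: comparison with exact EM

Hosseintabar et al. (2025, Appendix A.2) introduce the exact update $\tilde\pi^{(k+1)}=\mathbb E_{Y\sim P_Y^\star}P^{(k)}(\cdot|Y)$. Writing $\tilde a_{k+1}=D_{\mathrm{KL}}(P_X^\star\,\|\,\tilde\pi^{(k+1)})$, they split (1) into

$$
\tilde a_{k+1}+b_k\le a_k\qquad\text{and}\qquad a_{k+1}-\tilde a_{k+1}\le\tilde\varepsilon_k. \tag{2}
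$$

The first inequality comes from the multiplicative form of the exact update and Jensen's inequality. The second can fail, because the slack discarded in the first is sometimes needed to pay for the posterior error.

### 2.2 Our approach: a single likelihood ratio

We do not split (1). An observation and its reconstruction have joint law

$$
S^{(k)}(x,y)=P_Y^\star(y)\,q^{(k+1)}(x|y),
$$

whose $X$-marginal is $\pi^{(k+1)}$ by definition. Let $W=S^{(k)}/P^{(k+1)}$. Substituting Bayes' rule, $\mathbf Q(y|x)=P_Y^{(k)}(y)P^{(k)}(x|y)/\pi^{(k)}(x)$, gives

$$
W=\frac{S^{(k)}(x,y)}{\pi^{(k+1)}(x)\,\mathbf Q(y|x)}
=\frac{P_Y^\star(y)}{P_Y^{(k)}(y)}\cdot\frac{\pi^{(k)}(x)}{\pi^{(k+1)}(x)}\cdot\frac{q^{(k+1)}(x|y)}{P^{(k)}(x|y)}. \tag{3}
$$

Under $P^\star$, the first expression shows that $W$ has mean at most one. The second shows that $\log W$ has mean $b_k+a_{k+1}-a_k-\tilde\varepsilon_k$. Since $\log W\le W-1$, this gives (1). Averaging under $S^{(k)}$ instead leads to monotonicity.

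## 3 Monotonicity and Rates of Convergence

The results below are numbered as in Hosseintabar et al. (2025). Complete proofs are in Appendix A.

**Monotonicity.** One step can increase the observed divergence by at most $\varepsilon_k$.

**Lemma 1 (Approximate monotonicity).** *Every $k\ge0$ satisfies*

$$
b_{k+1}+D_{\mathrm{KL}}\big(\pi^{(k+1)}\,\|\,\pi^{(k)}\big)\le b_k+\varepsilon_k.
$$

**Sublinear rate.** The main guarantee makes no assumption on the channel, and its proof does not use Lemma 1.

**Proposition 2 (Sublinear convergence).** *Every $K\ge0$ satisfies*

$$
\min_{k\le K}b_k\le\frac1{K+1}\sum_{k=0}^Kb_k\le\frac{a_0}{K+1}+\max_{k\le K}\tilde\varepsilon_k.
$$

Lemma 1 gives $b_K\le b_k+\sum_{\ell<K}\varepsilon_\ell$ for each $k\le K$. Choosing the best $k$ yields the last-iterate bound

$$
b_K\le\frac{a_0}{K+1}+\max_{k\le K}\tilde\varepsilon_k+\sum_{k<K}\varepsilon_k.
$$

**Geometric rate under identifiability.** To recover $P_X^\star$ itself, the observed divergence must control the latent one.

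**Assumption 1 (Identifiability).** *For some constants $\kappa\ge1$ and $R\ge0$, every prior $P$ with $D_{\mathrm{KL}}(P_X^\star\|P)\le R$ satisfies*

$$
D_{\mathrm{KL}}(P_X^\star\,\|\,P)\le\kappa\,D_{\mathrm{KL}}(P_Y^\star\,\|\,\mathbf Q_\#P).
$$

**Proposition 3 (Geometric convergence).** *Let $\bar\varepsilon=\sup_{k\ge0}\tilde\varepsilon_k$. Under Assumption 1, if $a_0\le R$ and $\bar\varepsilon\le R/\kappa$, then for every $K\ge0$,*

$$
a_K\le\Big(1-\frac1\kappa\Big)^Ka_0+\kappa\bar\varepsilon\le e^{-K/(\kappa+1)}a_0+(\kappa+1)\bar\varepsilon.
$$

The right-hand expression is the original bound. In the middle expression, neither $1-1/\kappa$ nor $\kappa$ can be reduced, as we show next.

## 4 Example: A Masked Bit

Nothing in this section is needed for the proofs. Let $X\in\{0,1\}$ with $P_X^\star=\delta_0$. The channel reveals $X$ with probability $1/\kappa$ and otherwise outputs a mask symbol. Assumption 1 then holds with equality for every $R$.

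Given any numbers $a_k\in[0,\infty)$, set $q^{(k)}(0|y)=e^{-a_k}$ for all $y$. Then $\pi^{(k)}(0)=e^{-a_k}$, so $a_k$ is indeed the latent divergence. The posterior $P^{(k)}(0|y)$ equals $1$ if $y=0$ and $e^{-a_k}$ if $y$ is masked. Hence

$$
b_k=a_k/\kappa,\qquad \tilde\varepsilon_k=a_{k+1}-(1-1/\kappa)a_k,
$$

and (1) holds with equality.

**Sharpness.** Fix $\bar\varepsilon\ge0$ and take $a_{k+1}=(1-1/\kappa)a_k+\bar\varepsilon$. Every $\tilde\varepsilon_k$ equals $\bar\varepsilon$, and $a_K\to\kappa\bar\varepsilon$. If $\bar\varepsilon=0$, then $a_K=(1-1/\kappa)^Ka_0$.

**Two steps of the original proof.** Take $\kappa=2$, $a_0=\log2$ and $a_1=\log4$, so that $\tilde\varepsilon_0=\frac32\log2$.

- The exact update has $\tilde\pi^{(1)}(0)=3/4$. Thus $a_1-\tilde a_1=\log3>\log\sqrt8=\tilde\varepsilon_0$, and the second inequality in (2) fails.
- The original proof of Proposition 3 uses (1) with $b_{k+1}$ in place of $b_k$. This also fails, since $a_1+b_1=3\log2>\frac52\log2=a_0+\tilde\varepsilon_0$.

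Only these intermediate steps are affected. The propositions themselves are true.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

We may assume $b_k,\varepsilon_k<\infty$. Draw $(X,Y)\sim S^{(k)}$ and set

$$
V=\frac{P^{(k+1)}(X|Y)}{q^{(k+1)}(X|Y)}=\frac{P_Y^\star(Y)}{P_Y^{(k+1)}(Y)}\cdot\frac1W.
$$

Cancelling $q^{(k+1)}$ gives $\mathbb EV\le\iint P_Y^\star(y)P^{(k+1)}(x|y)\,dx\,dy\le1$. Since $X\sim\pi^{(k+1)}$ and $Y\sim P_Y^\star$, identity (3) gives

$$
b_{k+1}-b_k+D_{\mathrm{KL}}\big(\pi^{(k+1)}\,\|\,\pi^{(k)}\big)-\varepsilon_k=\mathbb E\log V\le\mathbb EV-1\le0.
$$

*Zeros and infinities.* Finiteness of $b_k$ and $\varepsilon_k$ makes $P^{(k)}(X,Y)=\pi^{(k)}(X)\mathbf Q(Y|X)$ positive almost surely. So is $\pi^{(k+1)}(X)$, the density of $X$. Thus $S^{(k)}\ll P^{(k)}$ and $S^{(k)}\ll P^{(k+1)}$, and every density used is almost surely positive. None of the four means on the left is $-\infty$, so they may be added. ∎

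### A.2 Proof of Proposition 2

We first prove (1), assuming $a_k,\tilde\varepsilon_k<\infty$. Draw $(X,Y)$ from $P^\star(x,y)=P_X^\star(x)\mathbf Q(y|x)$. In the first expression in (3), the factor $\mathbf Q$ cancels against this density. Since $S^{(k)}$ has $X$-marginal $\pi^{(k+1)}$,

$$
\mathbb EW\le\iint_{\pi^{(k+1)}(x)>0}\frac{P_X^\star(x)}{\pi^{(k+1)}(x)}\,S^{(k)}(x,y)\,dy\,dx\le\int P_X^\star(x)\,dx=1. \tag{4}
$$

In the second expression in (3), write the middle factor as $(P_X^\star/\pi^{(k+1)})\big/(P_X^\star/\pi^{(k)})$. Taking logarithms and expectations,

$$
b_k+a_{k+1}-a_k-\tilde\varepsilon_k=\mathbb E\log W\le\mathbb EW-1\le0. \tag{5}
$$

*Zeros and infinities.* The bound $a_k<\infty$ gives $P^\star\ll P^{(k)}$, and then $\tilde\varepsilon_k<\infty$ gives $P^\star\ll S^{(k)}$. So every density in (3) is almost surely positive. None of the four means $b_k$, $a_{k+1}$, $-a_k$, $-\tilde\varepsilon_k$ is $-\infty$, so they may be added. By (5), all four are finite and (1) holds.

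For the proposition, we may assume $a_0<\infty$ and $\tilde\varepsilon_k<\infty$ for all $k\le K$. By induction, (1) holds with finite terms for each such $k$. Summing,

$$
\sum_{k=0}^Kb_k\le a_0-a_{K+1}+\sum_{k=0}^K\tilde\varepsilon_k\le a_0+(K+1)\max_{k\le K}\tilde\varepsilon_k.
$$

Divide by $K+1$, and bound the minimum by the average. ∎

### A.3 Proof of Proposition 3

Letting $K\to\infty$ in Proposition 2 shows that $\bar\varepsilon\ge0$. If $a_k\le R$, then Assumption 1 gives $b_k\ge a_k/\kappa$, and (1) gives

$$
a_{k+1}\le(1-1/\kappa)\,a_k+\bar\varepsilon\le R.
$$

By induction this holds for every $k$. Unrolling the recursion and using $\sum_{j\ge0}(1-1/\kappa)^j=\kappa$ proves the first bound. The second follows from $1-1/\kappa\le e^{-1/(\kappa+1)}$ and $\bar\varepsilon\ge0$. ∎

## B Channels Without Densities

The original analysis is written in terms of densities, but channels such as noiseless masking have no Lebesgue density. Our proofs cover every channel between standard Borel spaces once the reference measure is chosen as follows.

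Let $\Lambda$ be a mixture, with positive weights, of $P^\star$ and all the laws $P^{(k)}$ and $S^{(k)}$. Take joint densities with respect to $\Lambda$, and marginal densities with respect to its marginals $\Lambda_X$ and $\Lambda_Y$.

The measure $\Lambda_X(dx)\mathbf Q(dy|x)$ is a mixture of $P^\star$ and the $P^{(k)}$, so it has a $\Lambda$-density, which we call $\mathbf Q(y|x)$. Then $P^\star$ and $P^{(k)}$ have densities $P_X^\star(x)\mathbf Q(y|x)$ and $\pi^{(k)}(x)\mathbf Q(y|x)$. Dividing a joint density by its $Y$-marginal density gives the conditional density with respect to $\Lambda(dx|y)$, so $\varepsilon_k$ and $\tilde\varepsilon_k$ keep their meanings.

Appendix A now applies unchanged, with double integrals taken against $\Lambda$ and the single integral in (4) against $\Lambda_X$.
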